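# From Modifiers to Levers: *Complete Identification of Interventional Treatment Effects under No-Interaction Assumptions, for Known Graphs and Discrete Measurements*

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized trial shows where a program works. Improving the program requires knowing how its effect responds to an intervention on a pre-treatment variable, a *lever*. When some effect modifiers are hidden, analysts often assume that certain modifiers do not interact. Causal graphs cannot express this assumption, and do-calculus cannot use it.

We give a necessary and sufficient condition for identification under any pattern of additive no-interaction assumptions on the treatment effect. We assume a known graph and finite-valued measured variables whose mechanisms are bounded away from zero. The hidden variables are unrestricted. The condition holds at every such model, and a randomized algorithm decides it in time polynomial in the size of the population table, which is exponential in the number of measured variables. Deciding almost-everywhere identification from the graph and the assumptions alone is coNP-hard. If no-interaction assumptions are also placed on the mechanisms of measured variables, a rank test is complete for almost-everywhere identification up to finitely many values.

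## 1 Introduction

A policymaker who learns that a cash transfer works better near roads wants to know whether building roads would make it work better. Cadei et al. (2026) make this question the goal of Heterogeneous Treatment Effect (HTE) analysis. Their procedure, NEXIS, selects coordinates of a learned representation. They prove that these coordinates identify the effect of intervening on the *direct* effect modifiers.

Their theorem has two limits. It requires Measurement Sufficiency, so the measurements must carry all the heterogeneity. It also covers only the joint intervention on all direct modifiers, whereas a policy usually moves one. For a single modifier they appeal to independence, or to the absence of interactions among modifiers. They also observe that a graph cannot say which interactions are present.

This leaves a general question. *Given a causal graph, hidden modifiers, and a list of permitted interactions, which interventional treatment effects does an experiment identify?*

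> **Motivation: a hidden modifier and no valid instrument.** The effect of a transfer depends additively on roads, rainfall and market presence. Market presence is unmeasured. Roads depend on markets and on rainfall. Roads are therefore confounded, and rainfall is not an instrument because it modifies the effect directly. The effect of building roads is not identified. If we add one noisy satellite proxy of market presence, it becomes identified under a relevance condition (Section 6.1). The proxy causes nothing, so standard graphical identification discards it.

The difficult direction is necessity. To show that an effect is not identified, one must construct a second hidden-variable model that reproduces the given data exactly and obeys the same no-interaction assumptions. We do this by introducing finitely many coordinates that determine all interventional quantities, and proving that *every* small change of these coordinates is realized by a valid model. The hidden variables can then be eliminated, and the coordinates compatible with the data form an affine space.

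For known graphs and finite-valued measurements with positive mechanisms, our contributions are:

- a **complete identification criterion and algorithm**, valid at every model, for any interaction structure of the effect and any set of levers (Theorem 4.1);
- the **form of the answer** for population-level effects: at almost every model, identification amounts to one graphical condition and one linear system, whose solution reweights the observed heterogeneity (Theorem 4.2);
- a **hardness result**, which rules out a complete polynomial-time graphical criterion for almost-everywhere identification unless P = NP (Theorem 4.3);
- an **extension to all measured mechanisms**, complete at almost every model up to finite ambiguity (Theorem 4.4).

## 2 Interventional Treatment Effects with Hidden Modifiers

### 2.1 Model, data and target

Let $Z=(Z^1,\dots,Z^m)$ be the measured pre-treatment variables, for example binarized dictionary coordinates. Variable $Z^j$ takes $d_j\ge2$ values, and $\Delta=\prod_j d_j<\infty$ is the size of their joint table. Let $U$ collect the hidden pre-treatment variables. A binary treatment $T$ is randomized, and $\tau=Y(1)-Y(0)$.

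> **Assumption 1 (Causal graph).** $(Z,U)$ follows a causal Bayesian network on a known finite directed acyclic graph $G$. The state spaces and mechanisms of the hidden variables are unknown and unrestricted.

> **Assumption 2 (Interaction structure).** There are known sets of variables $H_1,\dots,H_r$, measured or hidden, and unknown bounded functions $f_h$ such that
> $$\mathbb E[\tau\mid Z,U]=\sum_{h=1}^r f_h(H_h).$$
> This equation also holds under interventions on measured variables.

The direct modifiers are the members of $\bigcup_h H_h$. They may interact only within a common $H_h$. Taking $r=1$ permits all interactions.

> **Assumption 3 (Positivity).** For some $\delta>0$, each value of each $Z^j$ has probability at least $\delta$ given its parents, including the hidden ones.

A *model* is any system satisfying Assumptions 1–3.

The experiment may be run in several regimes, indexed by a nonempty family $\mathcal I$ of subsets of $[m]$. In regime $I$, the experimenter sets $Z^I$ to each of its possible values before randomizing $T$. An ordinary trial has $\mathcal I=\{\emptyset\}$. The *data* are the population tables

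$$P_I(z)=\mathbb P\big(z^{I^c}\mid do(z^I)\big),\qquad \mu_I(z)=\mathbb E\big[\tau\mid z^{I^c},do(z^I)\big],\qquad I\in\mathcal I .$$

For levers $A\subseteq[m]$, a value $a$, and a nonempty set $B$ of configurations of the other measured variables, the target is

$$\theta=\mathbb E\big[\tau\mid do(Z^A=a),\ Z^{A^c}\in B\big].$$

The target is *unconditional* if $B$ contains every configuration. It is *identified at a model* if all models with the same data give it the same value. For finite-valued outcomes with conditional probabilities bounded away from zero, observing the whole outcome distribution does not change this verdict (Appendix A.7).

### 2.2 Coordinates without hidden variables

**Terms.** We describe a model by a list of *terms*. Each term $t$ has inputs, one output variable, and a bounded *component* $p_t$ that sums to one over the output.

- Each $j\in[m]$ is a term. Its output is $Z^j$, its inputs are the parents of $Z^j$, and its component is the mechanism of $Z^j$.
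- Each $H_h$ gives an *effect term* $t_h$. Its output is an auxiliary childless variable $y\in\{\pm1\}$, its inputs are $H_h$, and its component is $(1+yf_h)/2$. This component may be negative.

Let $\mathrm{hid}(t)$ be the smallest set of hidden variables that contains the hidden inputs of $t$ and is closed under taking hidden parents. Let $\mathrm{pa}(t)$ consist of the measured inputs of $t$ and the measured parents of $\mathrm{hid}(t)$. For sets of terms we take unions.

We consider only sets $R$ of terms with distinct outputs. Two terms are *linked* if their sets $\mathrm{hid}$ intersect. The connected components of $R$ under this relation are its *districts*. A term of $R$ is a *head* if its output is not in $\mathrm{pa}(R)$. We write $\mathrm{hd}(R)$ for the set of heads.

**Kernels and coordinates.** Let $\mathbb E_z$ average over the hidden variables, generated with all measured variables set to $z$. Define the kernel

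$$Q[R]=\mathbb E_z\prod_{t\in R}p_t .$$

For nonempty connected $F$, let $k_F$ be $Q[F]$ after centering, with uniform weights, in the output of each head. It belongs to the finite-dimensional space $\mathcal K_F$ of functions of $\mathrm{pa}(F)$ and the outputs of $F$ that sum to zero in each head output. The vector $k=(k_F)_F$ gives the *coordinates* of the model.

The coordinates determine all kernels (Lemma A.1). We have $Q[\emptyset]=1$ and, for connected $F$ and general $R$,

$$Q[F]=k_F-\sum_{\emptyset\ne J\subseteq \mathrm{hd}(F)}\frac{(-1)^{|J|}}{d_J}\,Q[F\setminus J],\qquad Q[R]=\prod_{E\text{ district of }R}Q[E].\tag{1}$$

Here $d_J$ is the number of joint values of the outputs of $J$.

Write $k=(q,\kappa)$, where $q$ collects the sets $F\subseteq[m]$ and $\kappa$ collects the sets that contain an effect term. For $R\subseteq[m]$, put $M[R]=\sum_h\sum_y y\,Q[R\cup\{t_h\}]$. The truncated factorization gives

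$$P_I=Q[I^c],\qquad P_I\,\mu_I=M[I^c],\qquad \theta=\frac{N(k)}{D(k)},\tag{2}$$

where $N=\sum_B M[A^c]$ and $D=\sum_B Q[A^c]$, both evaluated at $z^A=a$. Through (1), we regard $Q$, $M$, $N$ and $D$ as polynomials on the whole space $\bigoplus_F\mathcal K_F$.

**What the data reveal.** A set is *reachable* from $R$ if it is obtained by repeatedly deleting a head or an entire district of the current set. A connected set is *visible* if it is reachable from $I^c\cup\{t_h\}$ for some $I\in\mathcal I$ and some $h$.

Lemma A.2 shows that the tables $P_I$ determine the visible part of $q$. It also shows that $(M[I^c])_{I\in\mathcal I}=\mathbf M\kappa$, for a matrix $\mathbf M$ that depends only on that part. The data therefore define an affine space:

$$\mathcal A=\big\{(q,\kappa):\ \text{the visible part of }q\text{ has its observed value},\ \ \mathbf M\kappa=(P_I\mu_I)_{I\in\mathcal I}\big\}.$$

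The coordinates of models form a nonempty open set (Lemma A.3). *Almost every model* means every model whose coordinates lie outside some Lebesgue-null set.

## 3 On the distinction between Additivity and Identification

Three natural shortcuts fail.

**Additivity does not make a regression causal.** Cadei et al. (2026, Appendix A.3) state that conditioning on one direct modifier agrees with intervening on it when modifiers do not interact. This needs a further condition. Suppose $\tau=Z^1+Z^2$ and the two modifiers are related only through a hidden common cause. Intervening on $Z^1$ gives $z+\mathbb E Z^2$, while conditioning gives $z+\mathbb E[Z^2\mid Z^1=z]$.

**Checking the terms separately is too optimistic.** Let $U\to Z^1$ and $\tau=f_1(Z^1)+f_2(U)$. If either term were observed alone, its mean under $do(Z^1)$ would be identified. The experiment reveals only their sum, which is the basic confounded regression.

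**Merging the terms is too pessimistic.** One can treat $\tau$ as a single node with all direct modifiers as parents and apply do-calculus. This is sound, but it misses instrumental variables and both examples of Section 6.

A complete criterion must determine how the terms can compensate for one another in the data, and whether such compensation moves the target. The space $\mathcal A$ records these compensations.

## 4 Additive Identification

**Algorithm 1: Additive Identification**

1. **Input:** $G$, the sets $H_h$, the data, the target, and $\alpha\in(0,1)$.
2. Compute the visible part of $q$ from the tables $P_I$, using Lemma A.2.
3. Compute $\mathbf M$ from (1), and an affine parametrization of $\mathcal A$.
4. Draw $k,k'\in\mathcal A$ independently, with all parameters uniform on $\{1,\dots,\lceil(2m+1)/\alpha\rceil\}$.
5. If $D(k)\ne0$ and $N(k)D(k')=N(k')D(k)$, **return** $N(k)/D(k)$. Otherwise **return** "not identified".

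The sampled points need not be the coordinates of any model, and their kernels may be negative. The next theorem shows that this loses nothing.

> **Theorem 4.1 (Complete Identification).** At every model satisfying Assumptions 1–3, the target $\theta$ is identified if and only if $N/D$ is constant on $\{k\in\mathcal A:D(k)\neq0\}$.
>
> Given the exact population tables, Algorithm 1 returns the correct verdict, and the value of $\theta$ when it is identified, with probability at least $1-\alpha$. It uses a number of arithmetic operations polynomial in $\Delta$, $r$ and the size of $G$.

*Proof sketch.* Every model with the given data has coordinates in $\mathcal A$, which gives sufficiency. For necessity, take a connected set $F$ and place independent hidden random signs on the edges of a spanning tree. Perturb each component in $F$ by a function multiplied by its incident signs. The perturbations average to zero unless all terms of $F$ are present. They therefore move $k_F$ in a prescribed direction, and otherwise affect only coordinates of larger sets. The resulting triangular system reaches every nearby coordinate vector. The full proof is in Appendix A. ∎

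For unconditional targets the criterion has a more explicit form. Let $D_h\subseteq A^c$ be the smallest set that contains $\mathrm{pa}(t_h)\setminus A$ and contains $\mathrm{pa}(j)\setminus A$ whenever it contains $j$. Consider the condition

$$\text{for every }h,\text{ every district of }D_h\cup\{t_h\}\text{ is visible.}\tag{G}$$

This is the classical graphical criterion (Tian & Pearl, 2002; Lee et al., 2019), applied to each effect term separately.

> **Theorem 4.2 (Form of the answer).** Under Assumptions 1–3, let the target be unconditional.
>
> (i) Suppose (G) holds. At every model, $\theta=\langle b,\kappa\rangle$ for a vector $b$ determined by the tables $P_I$. If $\mathbf M^\top w=b$ has a solution, then
> $$\theta=\sum_{I\in\mathcal I}\sum_z w_I(z)\,P_I(z)\,\mu_I(z).$$
> If it has none, every real value of $\theta$ is compatible with the data.
>
> (ii) If (G) fails, then $\theta$ is not identified at almost every model.
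>
> (iii) Either $\theta$ is identified at almost every model, or it is unidentified at almost every model.
>
> (iv) If all direct modifiers are measured and (G) holds, then $\theta$ is identified at every model.

Parts (ii) and (iv) settle the passage from joint to single-lever interventions when all direct modifiers are measured. Parts (i) and (ii) show that, outside a null set, every identified unconditional target is a reweighting of the observed heterogeneity. The weights do not involve the outcomes.

The verdict in (iii) can be computed before any data are collected, by checking (G) and comparing two ranks at a random $q$. For binary variables this takes $2^{O(m)}$ operations, times a polynomial in the size of the input. Classical graphical identification takes polynomial time, so it is natural to ask whether this exponential cost is needed.

> **Theorem 4.3 (Hardness).** Under Assumptions 1–3, given $G$, the sets $H_h$ and a lever, it is coNP-hard to decide whether the unconditional target is identified at almost every model. This holds with binary measured variables, one lever, $\mathcal I=\{\emptyset\}$, and no hidden variable with more than one measured child.

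Finally, an analyst may also rule out interactions among the causes of a measured variable. Suppose the mechanism of each $Z^j$ is required to have the form

$$\mathbb P(z^j\mid\text{parents})=\sum_l g_{j,l}(z^j,H_{j,l}),\tag{3}$$

with known subsets $H_{j,l}$ of the parents and unknown bounded functions $g_{j,l}$. Each summand then becomes its own term (Appendix A.6). The data are again a polynomial function $\Phi(k)$ of the coordinates, and $\theta$ is a rational function of them.

> **Theorem 4.4 (All measured mechanisms).** Consider the models satisfying Assumptions 1–3 and (3). Let $\rho_0$ and $\rho_1$ be the maximal ranks of the Jacobians of $\Phi$ and of $(\Phi,\theta)$.
>
> If $\rho_1=\rho_0$, then at almost every model only finitely many values of $\theta$ are compatible with the data. If $\rho_1>\rho_0$, then at almost every model the compatible values contain an interval of positive length.

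Unlike Theorem 4.1, this result does not decide whether the finite set has a single element.

## 5 Related Work

**Effect modification.** VanderWeele & Robins (2007) classify effect modifiers graphically, and Nilsson et al. (2021) draw graphs with the effect itself as a node. Cadei et al. (2026) discover direct modifiers in a learned representation, without knowing the graph, under sufficiency and alignment assumptions. We take the graph as given and allow direct modifiers to be hidden.

**Graphical identification.** Without functional restrictions, the method of Tian & Pearl (2002) is complete (Shpitser & Pearl, 2006; Huang & Valtorta, 2006). Lee et al. (2019) and Kivva et al. (2022) treat several regimes. These results concern identification at all positive distributions at once. Theorem 4.1 decides identification at the distribution in hand, which is a finer question even for $r=1$. Tikka et al. (2019) give a sound calculus and a hardness result for context-specific independences. For discrete models, sharp bounds can be written as nonconvex polynomial programs (Zhang et al., 2022; Duarte et al., 2024). Our algorithm decides point identification without solving such a program.

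**No-interaction assumptions.** Additive confounding underlies nonparametric instrumental variables (Newey & Powell, 2003) and interaction instruments (Small, 2012). Wang & Tchetgen Tchetgen (2018) exclude an interaction in either the outcome mechanism or the exposure mechanism. Kekić et al. (2025) use additivity to obtain joint effects from single interventions. The linear system in Theorem 4.2 resembles the conditions of Severini & Tripathi (2006) for functionals in instrumental regression. These works treat particular designs. We know of no earlier complete criterion for arbitrary graphs and interaction structures.

**Geometry of hidden-variable models.** The kernel identities in Lemma A.1 and the district formula in Lemma A.2 are due to Tian & Pearl (2002). Reachable sets come from the nested Markov model (Richardson et al., 2023). Our coordinates adapt its Möbius parametrization (Evans & Richardson, 2019). Kang & Tian (2007) study polynomial constraints among interventional distributions.

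The closest result is that of Evans (2018). He proves that the observed margin of a discrete hidden-variable model has the same dimension as the nested model, by perturbing around the uniform distribution. Lemma A.3 follows this perturbative idea and uses signs akin to the parity constructions of Shpitser & Pearl (2006). It holds at every positive model, moves unidentified interventional kernels along with identified ones, and preserves additive structure. The necessity proof uses all three properties.

## 6 Two program designs

Both examples are stylized and use a single ordinary trial.

### 6.1 Case 1: a proxy that causes nothing

Let $X$ denote roads, $V$ rainfall and $L$ a satellite feature, all binary. Let $U$ be hidden market presence. The model is

$$V\to X\leftarrow U\to L,\qquad \mathbb E[\tau\mid Z,U]=\beta X+f_2(V)+f_3(U).$$

Put $w=(V-\mathbb EV)(L-\mathbb EL)$. Since $V$ is independent of $(U,L)$, this weight is orthogonal to $f_2(V)$ and to $f_3(U)$. Whenever $\mathbb E[wX]\ne0$,

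$$\beta=\frac{\mathbb E[w\tau]}{\mathbb E[wX]},\qquad \mathbb E[\tau\mid do(X=x)]=\mathbb E\tau+\beta\,(x-\mathbb EX).$$

Without $L$, the target is unidentified at every model. Let $\pi(V)=\mathbb P(X=1\mid V)$. By the expansion in Appendix A.5, the hidden term can contribute any multiple of $X-\pi(V)$ to the observed heterogeneity. Changes in $\beta$ and $f_2$ cancel this contribution exactly.

### 6.2 Case 2: identification without a relevance condition

Suppose roads $X$ affect markets $V$, which affect prices $L$. Independent hidden variables $U_1$ and $U_2$ affect roads and markets respectively, and each interacts with prices:

$$U_1\to X\to V\to L,\qquad U_2\to V,\qquad \mathbb E[\tau\mid Z,U]=f_1(L,U_1)+f_2(L,U_2).$$

If the two effect terms are merged, (G) fails for the lever $X$. With the terms kept separate, define $\nu(x,l)=\sum_v\mathbb P(v\mid x)\,\mu_\emptyset(x,v,l)$. Then

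$$\nu(x,l)=\mathbb E[f_1(l,U_1)\mid x]+\mathbb E f_2(l,U_2).$$

Conditioning on $X$ and intervening on $X$ give the same mean for $f_2$. For $f_1$ they differ only in the law of $U_1$. Hence, at every model,

$$\mathbb E[\tau\mid do(x)]=\mathbb E[\tau\mid x]+\sum_l\mathbb P(l\mid x)\Big(\sum_{x'}\mathbb P(x')\,\nu(x',l)-\nu(x,l)\Big).$$

## 7 Conclusion

For known graphs and positive discrete mechanisms, we have determined exactly which interventional treatment effects follow from no-interaction assumptions on the effect. Measuring every direct modifier is not necessary for identifying the effect of a lever. It is not sufficient either, since (G) can fail.

The results have clear limits. The algorithm uses population tables and is exponential in the number of measured variables, so it suits a short list of selected features. Continuous measurements are not covered. If hidden state spaces are restricted, as in proximal identification (Miao et al., 2018), or if positivity fails, further effects may be identified. Sharp bounds for unidentified targets, and uniqueness in the setting of Theorem 4.4, are left open.

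# Appendix

## A Proofs

Theorem 4.1 is proved in three steps:

1. **Elimination.** The coordinates determine all kernels, and equality of the data is an affine condition on them (A.1).
2. **Realization.** Every nearby coordinate vector belongs to a model (A.2).
3. **Identification.** A polynomial that vanishes near one point of an affine space vanishes on all of it (A.3).

The remaining theorems are proved in A.4–A.6. Lemmas A.1 and A.3(a) apply to any finite list of terms whose outputs are measured variables or childless auxiliary variables. We use this generality in A.6 and A.7.

### A.1 Eliminating the hidden variables

> **Lemma A.1.** The kernels have the following properties.
>
> (a) $Q[R]$ depends only on $\mathrm{pa}(R)$ and the outputs of $R$.
>
> (b) If $t$ is a head of $R$, summing $Q[R]$ over the output of $t$ gives $Q[R\setminus\{t\}]$.
>
> (c) $Q[R]$ is the product of $Q[E]$ over the districts $E$ of $R$.
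>
> Consequently (1) holds, and it expresses $Q[R]$ as a polynomial in $k$ of degree at most $|R|$.

*Proof.* The integrand defining $Q[R]$ involves only the hidden variables in $\mathrm{hid}(R)$. This set is closed under taking hidden parents, so its law under $\mathbb E_z$ depends on $z$ only through $\mathrm{pa}(R)$. This proves (a).

The output of a head $t$ is not in $\mathrm{pa}(R)$ and is not the output of another term of $R$. It therefore appears only in $p_t$, which sums to one. This proves (b).

Different districts have disjoint sets $\mathrm{hid}$, each closed under taking hidden parents. These sets are independent under $\mathbb E_z$, which proves (c).

A head remains a head when other terms are deleted. Expanding the centering operators and applying (b) gives

$$k_F=\sum_{J\subseteq\mathrm{hd}(F)}\frac{(-1)^{|J|}}{d_J}\,Q[F\setminus J].$$

Together with (c), this is (1). The degree bound follows by induction on $|R|$. ∎

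> **Lemma A.2.** The tables $P_I$ determine the visible part of $q$, and are determined by it. Moreover, $(M[I^c])_I=\mathbf M\kappa$, where $\mathbf M$ depends only on the visible part of $q$ and has zero columns at the invisible coordinates of $\kappa$. Hence a model has the given data if and only if its coordinates lie in $\mathcal A$.

*Proof.* We use four observations.

*(i) Only reachable sets enter the recursion.* Each district of $R$ is reachable from $R$, and $F\setminus J$ is reachable from $F$ when $J\subseteq\mathrm{hd}(F)$. So the polynomial $Q[R]$ involves only those $k_F$ with $F$ reachable from $R$.

*(ii) Effect terms create no new reachable sets of measured terms.* We claim that if $R'$ is reachable from $R\cup\{t_h\}$, then $R'\setminus\{t_h\}$ is reachable from $R$. Follow the deletions in order.

- Deleting $t_h$ changes nothing.
- Any other head of $R'$ is a head of $R'\setminus\{t_h\}$.
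- If $E$ is a district of $R'$, then $E\setminus\{t_h\}$ is a union of districts of $R'\setminus\{t_h\}$, which can be deleted one at a time.

Since $t_h$ is always a head, it follows that a connected $F\subseteq[m]$ is visible exactly when it is reachable from some $I^c$.

*(iii) Reachable kernels can be computed.* For $R\subseteq[m]$, all kernels are positive by Assumption 3. Deleting a head is a summation, by Lemma A.1(b). To delete a district $E$, list $R=\{j_1,\dots,j_s\}$ in topological order and put $R_i=\{j_1,\dots,j_i\}$. Successive summation gives every $Q[R_i]$. For $j_i\in E$, Lemma A.1(c) gives

$$\frac{Q[R_i]}{Q[R_{i-1}]}=\frac{Q[E\cap R_i]}{Q[E\cap R_{i-1}]}.$$

The product over $j_i\in E$ telescopes to $Q[E]$, and $Q[R\setminus E]=Q[R]/Q[E]$. Thus $P_I=Q[I^c]$ determines the kernel, and hence the coordinate, of every connected set reachable from $I^c$.

*(iv) Linearity.* The polynomial $\sum_y y\,Q[R\cup\{t_h\}]$ is linear and homogeneous in $\kappa$. This follows from (1) by induction on $|R|$. In the connected case, the summands with $t_h\in J$ do not depend on $y$, so they vanish under $\sum_y y$. In the disconnected case, exactly one factor contains $t_h$, and the others depend only on $q$.

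Observations (i)–(iii) prove the first statement. Observations (i), (ii) and (iv) prove the second. The last statement follows from (2). ∎

### A.2 Realizing every nearby coordinate vector

> **Lemma A.3 (Realization).** Fix a model with coordinates $k^\circ=(q^\circ,\kappa^\circ)$.
>
> (a) For every $\varepsilon>0$, every $k\in\bigoplus_F\mathcal K_F$ close enough to $k^\circ$ is the coordinate vector of a model. That model is obtained by enlarging the hidden state spaces and changing each component by at most $\varepsilon$, uniformly.
>
> (b) For every $\kappa$, some model has coordinates $(q^\circ,\kappa)$.

*Proof.* **Step 1: a factorized basis.** We claim that each $\mathcal K_F$ has a basis of functions

$$g=\prod_{t\in F}\psi_{g,t},\tag{4}$$

where $\psi_{g,t}$ depends only on $\mathrm{pa}(t)$ and the output of $t$, and sums to zero over that output.

The space $\mathcal K_F$ is spanned by products $\prod_v a_v(x_v)$, where $v$ ranges over $\mathrm{pa}(F)$ and the outputs of $F$, and $a_v$ sums to zero whenever $v$ is a head output. For each $v$, choose a function $\chi_v$ that sums to zero and vanishes nowhere. The indicator of one value, minus its uniform average, will do. Distribute the factors as follows.

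- If $v$ is the output of a head $t$, give $a_v$ to $t$.
- If $v$ is the output of a term $t$ that is not a head, then $v\in\mathrm{pa}(t')$ for some $t'\in F$, and $t'\ne t$ by acyclicity. Give $\chi_v$ to $t$ and $a_v/\chi_v$ to $t'$.
- If $v$ is not an output of $F$, give $a_v$ to any $t'\in F$ with $v\in\mathrm{pa}(t')$.

Each term receives exactly one factor in its own output, and that factor sums to zero. So every spanning product has the form (4), and we choose a basis among them. Write $F_g$ for the set to which the basis element $g$ belongs.

**Step 2: hidden signs.** For each $g$, fix a spanning tree of $F_g$ whose edges are links. For each tree edge $\{t,t'\}$, choose a variable in $\mathrm{hid}(t)\cap\mathrm{hid}(t')$ and let it generate a new uniform sign. All signs, over all edges and all $g$, are independent of one another and of the original variables.

Enlarge each hidden variable so that it also stores the signs it generates, the values of its measured parents, and the extra information stored by its hidden parents. Its original part keeps its original mechanism. The graph is unchanged. From its own inputs, each term $t$ can now read $\mathrm{pa}(t)$ and the signs on its incident edges.

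Let $\sigma_{g,t}$ be the product of the signs on the edges at $t$ in the tree of $g$. The empty product is $1$. For $J\subseteq F_g$,

$$\mathbb E\prod_{t\in J}\sigma_{g,t}=\mathbf 1\{J=\emptyset\text{ or }J=F_g\}.\tag{5}$$

Indeed, for $J=F_g$ each sign appears twice. For a nonempty proper subset, some tree edge has exactly one endpoint in $J$, and its sign appears once.

**Step 3: perturbation.** Given real numbers $s=(s_g)$, choose $c_{g,t}$ with $\prod_{t\in F_g}c_{g,t}=s_g$ and $|c_{g,t}|=|s_g|^{1/|F_g|}$. Replace each component by

$$p_t^s=p_t+\sum_{g:\,t\in F_g}c_{g,t}\,\sigma_{g,t}\,\psi_{g,t}.$$

This is a bounded function of the inputs and output of $t$. It sums to one over the output and converges uniformly to $p_t$ as $s\to0$. For small $s$, the measured mechanisms therefore still satisfy Assumption 3. Each effect component still has the form $(1+yf_h^s)/2$, with $f_h^s$ a function of $H_h$. So the perturbed system is a model.

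**Step 4: the new coordinates.** Expand $\prod_{t\in R}p_t^s$. Each term selects either its original component or one basis element $g$. By (5) and independence, a summand survives averaging over the signs only if each $g$ is selected by all of $F_g$ or by none of it. Therefore

$$Q^s[R]=\sum_{\mathcal G}\Big(\prod_{g\in\mathcal G}s_g\,g\Big)\,Q\Big[R\setminus\bigcup_{g\in\mathcal G}F_g\Big],$$

where $\mathcal G$ ranges over the collections of basis elements whose sets $F_g$ are pairwise disjoint subsets of $R$.

Take $R=F$ connected and center in the head outputs. Centering fixes every element of $\mathcal K_F$, so

$$k_F^s=k_F^\circ+\sum_{g:\,F_g=F}s_g\,g+\Pi_F\big((s_g)_{F_g\subsetneq F}\big),$$

where $\Pi_F$ is a $\mathcal K_F$-valued polynomial with no constant term.

Given any $k$, these equations can be solved uniquely for $s$ in order of increasing $|F|$. The solution is a polynomial in $k$ that vanishes at $k^\circ$. It is therefore small when $k$ is near $k^\circ$, which proves (a).

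**Step 5: arbitrary $\kappa$.** Since $t_h$ is a head, centering in $y$ removes the constant $1/2$ from its component. The coordinates $\kappa$ are thus linear in $(f_h)$, while $q$ does not involve $(f_h)$. Setting every $f_h$ to zero gives a model with coordinates $(q^\circ,0)$. By (a), some model has coordinates $(q^\circ,\eta\kappa)$ for a small $\eta>0$. Dividing its functions $f_h$ by $\eta$ proves (b). ∎

*Role of the assumptions.* Unrestricted hidden state spaces are used in Step 2, and positivity is used in Step 3. The construction is explicit, so it also produces a second model whenever identification fails.

### A.3 Proof of Theorem 4.1

Let the true model have coordinates $k^\circ$ and target $\theta^\circ$. Every model has $D>0$, by Assumption 3.

*Sufficiency.* By Lemma A.2, every model with the same data has coordinates in $\mathcal A$. If $N/D$ is constant there, its target is $\theta^\circ$.

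*Necessity.* If $N/D$ is not constant, the polynomial $N-\theta^\circ D$ does not vanish identically on $\mathcal A$. It then cannot vanish on a neighbourhood of $k^\circ$ in $\mathcal A$. So there are points $k\in\mathcal A$, arbitrarily close to $k^\circ$, with $N(k)\ne\theta^\circ D(k)$. Lemma A.3(a) realizes such a point by a model. By Lemma A.2 this model has the same data, and its target differs from $\theta^\circ$.

*The algorithm.* A nonzero polynomial of degree $e$ vanishes at a uniform point of $\{1,\dots,L\}^d$ with probability at most $e/L$ (Schwartz, 1980).

If $\theta$ is identified, then $N=\theta^\circ D$ on $\mathcal A$. The algorithm errs only if $D(k)=0$, and $D$ is a nonzero polynomial on $\mathcal A$ of degree at most $m$.

If $\theta$ is not identified, then $N(k)D(k')-N(k')D(k)$ is a nonzero polynomial on $\mathcal A\times\mathcal A$ of degree at most $2m+1$. The algorithm errs only if it vanishes. In both cases the error probability is at most $\alpha$.

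*Cost.* Since $2^m\le\Delta$, there are at most $(r+1)\Delta$ sets of terms and at most $\Delta$ regimes. Each kernel has at most $2\Delta$ entries, and each instance of (1) has at most $2\Delta$ summands. The matrix $\mathbf M$ is obtained by evaluating (1) on a basis for $\kappa$, with the invisible part of $q$ set to zero. The rest is Gaussian elimination. ∎

### A.4 Proof of Theorem 4.2

For an unconditional target, $D=1$. In the $h$-th summand of $N$, sum out the variables of $A^c\setminus D_h$ in reverse topological order. Each is a head when its turn comes. Lemma A.1 gives

$$\theta=\sum_{h=1}^r\ \sum_{y,\,z^{D_h}}y\prod_{E\text{ district of }D_h\cup\{t_h\}}Q[E]\qquad\text{at }z^A=a.\tag{6}$$

This holds on a nonempty open set of coordinates, so it is a polynomial identity.

**(i)** A connected set reachable from a visible set is visible. Under (G), the right side of (6) therefore involves only visible coordinates. It is linear in $\kappa$, so $\theta=\langle b,\kappa\rangle$ with $b$ determined by the tables $P_I$.

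If $b=\mathbf M^\top w$, then $\theta=\langle w,\mathbf M\kappa\rangle$, which is the stated formula. Otherwise there is a $\kappa'$ with $\mathbf M\kappa'=0$ and $\langle b,\kappa'\rangle\ne0$. By Lemma A.3(b), the point $(q^\circ,\kappa^\circ+c\kappa')$ is realized for every real $c$. These models have the same data, and their targets cover $\mathbb R$.

**(ii)** Suppose a district $E_0$ of $D_h\cup\{t_h\}$ is invisible. We show that (6) depends on $k_{E_0}$.

Every measured head $j$ of a district belongs to $\mathrm{pa}(t)$ for some $t\in D_h\cup\{t_h\}$, by minimality of $D_h$. This $t$ lies in another district, because $j$ is a head of its own. Assign $j$ to the district of one such $t$. For each district $E$, define

$$\eta_E=\prod_{t\in\mathrm{hd}(E)}\chi_t\ \prod_{j\text{ assigned to }E}\chi_j ,$$

where $\chi_j$ is the function from Step 1 of Lemma A.3 and $\chi_{t_h}=y$. Then $\eta_E\in\mathcal K_E$.

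Differentiate (6) once in the direction $\eta_E$ of $k_E$, for every district $E$ of $D_h\cup\{t_h\}$. The summands with $h'\ne h$ vanish, because one of these districts contains $t_h$. In the $h$-th summand, $k_E$ appears only in $Q[E]$, with coefficient one. The mixed derivative therefore equals

$$\sum_{y,\,z^{D_h}}y\prod_E\eta_E=\sum_{y,\,z^{D_h}}y^2\prod_{j\text{ a measured head of some district}}\chi_j^2>0.$$

Hence the derivative of $\theta$ in the direction $\eta_{E_0}$ is a nonzero polynomial, and it is nonzero at almost every model. Since $E_0$ is invisible, moving in this direction stays inside $\mathcal A$. Theorem 4.1 gives non-identification.

**(iii)** If (G) fails, apply (ii). If it holds, then by (i) the target is identified exactly when appending the row $b^\top$ to $\mathbf M$ does not increase the rank. Both matrices have entries that are polynomials in $q$. Outside a null set both ranks are maximal, so the verdict is the same at almost every model.

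**(iv)** Let $\mathbf M\kappa'=0$, and realize $(q^\circ,\kappa')$ by Lemma A.3(b). All sets $H_h$ are measured, so in this model $\sum_hf_h(z)=\mu_I(z)=0$ for every $z$. Its target $\langle b,\kappa'\rangle$ is therefore zero. Thus $b$ lies in the row space of $\mathbf M$, and (i) applies. ∎

### A.5 Proof of Theorem 4.3

Take a 3-CNF formula with $n$ variables and $K\ge1$ clauses. We construct, in polynomial time, an instance that is identified at almost every model exactly when the formula is unsatisfiable.

**Construction.** The measured variables are binary:

- roots $S_1,\dots,S_n$;
- for each of the two literals $\ell$ of variable $i$, a child $L_\ell$ of $S_i$;
- a variable $O$ whose parents are $\mathcal L=\{L_\ell\}_\ell$;
- a chain $X_0\to X_1\to\dots\to X_K$, in which $X_0$ has parents $S_1,\dots,S_n$.

Each $L_\ell$ and each $X_c$ also has a private hidden parent, which is a root. The target is $\theta=\mathbb E[\tau\mid do(X_0=1)]$.

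The inputs of an effect term $t$ are a measured set $C_t$ and the hidden parents of a set $\Gamma_t$:

| Effect term | $C_t$ | $\Gamma_t$ |
|---|---|---|
| start | $\{O\}$ | $\mathcal L\cup\{X_0\}$ |
| $(c,\ell)$, for each literal $\ell$ of clause $c$ | $\{O\}$ | $(\mathcal L\setminus\{L_{\neg\ell}\})\cup\{X_c\}$ |
| end | $\{O,X_K\}$ | $\mathcal L$ |

**Expansion.** No two measured terms are linked. So $q$ amounts to the observed conditional tables $Q[v]$, and the data determine it. Write $p_v=Q[v]+(p_v-Q[v])$ and expand. The hidden roots are independent, so

$$\sum_y y\,Q[R\cup\{t\}]=\sum_{F\subseteq R\cap\Gamma_t}g_{t,F}\prod_{v\in R\setminus F}Q[v],\qquad g_{t,F}=\mathbb E_z\Big[f_t\prod_{v\in F}(p_v-Q[v])\Big].$$

No member of $\Gamma_t$ lies in $C_t$ or is a parent of another member. Hence $g_{t,F}$ is a function of $F\cup\mathrm{pa}(F)\cup C_t$ that sums to zero in each variable of $F$.

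The coordinate $k_{F\cup\{t\}}$ equals $y\,g_{t,F}/2$ plus a linear function of the $g_{t,F'}$ with $F'\subsetneq F$. This relation is triangular. By Lemma A.3(b), the $g_{t,F}$ therefore range over all such functions while $q$ stays fixed.

Let $\pi_v$ be the probability that $v=1$ given its measured parents. Put $e_v=v-\pi_v$ and $e_F=\prod_{v\in F}e_v$. A zero-sum function of a binary $v$ is a multiple of $2v-1$, and $(2v-1)/Q[v]=e_v/(\pi_v(1-\pi_v))$. It follows that

$$\mu_\emptyset=\sum_t\sum_{F\subseteq\Gamma_t}e_F\,\psi_{t,F},\qquad \theta=\mathbb E_1[\mu_\emptyset]-\mathbb E_1\Big[e_{X_0}\sum_{\Lambda\subseteq\mathcal L}e_\Lambda\,\psi_\Lambda\Big].\tag{7}$$

Here $\psi_{t,F}$ is an arbitrary function of $\mathrm{pa}(F)\cup C_t$, and $\psi_\Lambda=\psi_{\mathrm{start},\,\Lambda\cup\{X_0\}}$. The expectation $\mathbb E_1$ is under $do(X_0=1)$, a law determined by $q$. The second identity holds because the sets $F$ containing $X_0$ drop out of the expansion when $X_0\notin R$.

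Both expressions in (7) are linear in $\psi$. So $\theta$ is identified exactly when every $\psi$ with $\mu_\emptyset\equiv0$ gives $\theta=0$.

**Unsatisfiable formulas.** At almost every model, $\pi_{X_0}(s)$ changes whenever one coordinate of $s$ is flipped. Assume this, and let $\mu_\emptyset\equiv0$.

With the other variables fixed, the products $e_\Lambda$ are linearly independent functions of $\mathcal L$. So for each $\Lambda\subseteq\mathcal L$,

$$e_{X_0}\psi_\Lambda(s,o)+\sum_{c=1}^K e_{X_c}\,u_c(s_\Lambda,o,x_{c-1})+u(s_\Lambda,o,x_K)=0\tag{8}$$

for some functions $u_c$ and $u$, where $s_\Lambda$ denotes the parents of $\Lambda$. Moreover, $u_c=0$ unless clause $c$ has a literal $\ell$ with $L_{\neg\ell}\notin\Lambda$. We show that $\psi_\Lambda=0$.

*Case 1: $\Lambda$ contains neither literal of some variable $i$.* By (8), the product $(x_0-\pi_{X_0}(s))\psi_\Lambda$ does not depend on $s_i$. Taking the difference in $x_0$ shows that $\psi_\Lambda$ does not depend on $s_i$. Then neither does $\pi_{X_0}\psi_\Lambda$. Since $\pi_{X_0}$ always changes with $s_i$, we get $\psi_\Lambda=0$.

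*Case 2: $\Lambda$ contains a literal of every variable.* Choose an assignment whose true literals all lie in $\Lambda$. It falsifies some clause $c$, and then $u_c=0$. Average (8) over $x_{c-1},\dots,x_1$, in that order, using their conditional tables and holding all other variables fixed. The summands with indices $1,\dots,c-1$ vanish. The summands with index above $c$, and the function $u$, do not involve $x_0,\dots,x_{c-1}$. So $e_{X_0}\psi_\Lambda$ does not depend on $x_0$, which forces $\psi_\Lambda=0$.

By (7), $\theta=0$. The target is therefore identified at almost every model.

**Satisfiable formulas.** Let $\Lambda$ consist of the true literals of a satisfying assignment. Put $\varphi_K=X_K$ and $\varphi_{c-1}=\mathbb E[\varphi_c\mid X_{c-1}]$, and let $\bar\varphi=\mathbb E[\varphi_0\mid S]$. Telescoping gives

$$O\,e_\Lambda\Big[(\varphi_0-\bar\varphi)+\sum_{c=1}^K(\varphi_c-\varphi_{c-1})+(\bar\varphi-X_K)\Big]=0 .$$

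Each summand is permitted in (7).

- We have $\varphi_0-\bar\varphi=\gamma\,e_{X_0}$, where $\gamma=\prod_{c=1}^K(\pi_{X_c}(1)-\pi_{X_c}(0))$. This summand belongs to the start term.
- The difference $\varphi_c-\varphi_{c-1}$ is a constant multiple of $e_{X_c}$. This summand belongs to the term $(c,\ell)$ for a true literal $\ell$ of clause $c$, since $L_{\neg\ell}\notin\Lambda$.
- The last summand belongs to the end term, since $\mathrm{pa}(\Lambda)$ contains every $S_i$.

This choice has $\mu_\emptyset\equiv0$ and

$$\theta=-\gamma\,\mathbb E\big[(1-\pi_{X_0}(S))\,e_\Lambda\,O\big].$$

Both factors are nonzero polynomials in the conditional tables. For the expectation, set every table to $1/2$ except $\pi_O=\frac12+\frac14\prod_{L\in\Lambda}(2L-1)$, which gives the value $2^{-n-3}$. Hence $\theta\ne0$ for almost every $q$, and the target is unidentified at almost every model. ∎

### A.6 Proof of Theorem 4.4

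Suppose the mechanism of $Z^j$ has $n_j$ summands in (3). For each summand, introduce a term with output $Z^j$, inputs $H_{j,l}$, and component

$$p_{j,l}=\frac1{d_j}+n_j\Big(g_{j,l}-\frac1{d_j}\sum_{z^j}g_{j,l}\Big).$$

Each component is bounded and sums to one, and the mechanism of $Z^j$ is their average. We regard the decomposition as part of the model. Kernels and coordinates are defined as before, for sets of terms with distinct outputs.

Multiplying out the averages shows that $P_I$, $P_I\mu_I$, $N$ and $D$ are fixed linear combinations of kernels. By Lemma A.1 they are polynomials in $k$.

The construction in Lemma A.3(a) changes each component by a small function of its own inputs and output. It therefore preserves both (3) and positivity, so the coordinates of models again form an open set. We can now use the classical rank argument for parametric models (Rothenberg, 1971).

*Case $\rho_1>\rho_0$.* At almost every model, both ranks are maximal. Near such a point $\Phi$ has constant rank, so its level set is a manifold whose tangent space is the kernel of the Jacobian of $\Phi$. The differential of $\theta$ is nonzero on this space. Hence $\theta$ takes an interval of values on every small piece of the level set around the point. By openness, a small enough piece consists of coordinates of models.

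*Case $\rho_1=\rho_0$.* In characteristic zero, the transcendence degree of a family of rational functions equals the maximal rank of its Jacobian. So $\theta$ is algebraic over the field generated by the entries of $\Phi$. Clearing denominators gives a polynomial identity

$$\sum_{i=0}^e c_i(\Phi)\,N^iD^{e-i}\equiv0,\qquad c_e(\Phi)\not\equiv0 .$$

At almost every model, $c_e(\Phi)\neq0$. Every model with the same data has $D>0$, so its target is a root of the same nonzero polynomial $\sum_ic_i(\Phi)\theta^i$. There are at most $e$ such roots. ∎

### A.7 Observing the whole outcome distribution

Return to the setting of Theorem 4.1. Suppose $Y$ takes finitely many values $v_0,\dots,v_s$, with $s\ge1$. Suppose also that its conditional probabilities given $(Z,U,T)$ are the same in all regimes, are bounded away from zero, and are restricted only by Assumption 2. We show that the verdict of Theorem 4.1 is unchanged when the full law of $(Z,T,Y)$ is observed in every regime. Only non-identification needs proof.

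The two conditional laws of $Y$ given $(Z,U)$ are an affine function of three kinds of quantity: the effect $\sum_hf_h$, the control mean, and the probabilities of $v_2,\dots,v_s$ in each arm. For each quantity of the last two kinds, add a term built like an effect term. Give it its own childless auxiliary output, and let all pre-treatment variables be its inputs.

Choose a nearby $k\in\mathcal A$ with a different target, as in A.3. Apply Lemma A.3(a) to the longer list of terms, keeping every new coordinate at its true value.

By the proof of Lemma A.2, the mean of each added quantity given $Z$, in each observed regime, depends only on its own coordinates and the visible part of $q$. These means are therefore unchanged. The perturbation is uniformly small, so the reassembled outcome probabilities remain bounded away from zero. The new model has the same law of $(Z,T,Y)$ in every observed regime and a different value of $\theta$. ∎
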